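# Finding Sparse Rewards with Heavy-tailed Action Repeats

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally extended $\epsilon$-greedy, or $\epsilon z$-greedy, explores by repeating a random action for a power-law number of steps. It works well in practice, but its sample complexity has not been determined, and its default exponent $\mu=2$ rests on experiments and an analogy with animal foraging. We settle both matters for controlled stochastic systems that take $n$ small steps per episode. The sample complexity is governed by an integer $l^*$, the least number of long constant-action flights that reach the reward. Where $\epsilon$-greedy needs $e^{\Omega(n)}$ episodes, $\epsilon z$-greedy needs order $n^{(\mu-2)l^*}$ for $\mu>2$ and $(\log n)^{l^*}$ for $\mu=2$, and we identify the leading constant. When one stationary rule must serve all time scales between $\sqrt N$ and $N$, and $l^*\ge2$, the best worst-case cost over all duration laws is $\Theta((\log N)^{l^*})$. The only zeta exponent that attains it is $\mu=2$. Dependent durations lower the cost to $O(\log N)$. Finally, in an ordinary gridworld with many turns, every nontrivial duration law is exponentially slower than $\epsilon$-greedy.

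## 1 Introduction

Much of reinforcement learning explores by occasionally replacing the greedy action with a random one. When each action has only a small effect, independent random actions cancel, and the agent stays near the trajectory of the averaged dynamics (Tallec et al., 2019). Dabney et al. (2021) proposed a simple remedy, $\epsilon z$-greedy: hold the random action for a duration drawn from the zeta law $z(k)\propto k^{-\mu}$. They reported gains on chains, classical control tasks and Atari, using $\mu=2$.

Their theory gives a sufficient condition for polynomial sample complexity, stated for a general set of options that already connects the states efficiently. Two questions remain. How many episodes do action repeats need on a given task? And which duration law should be used? Appendix A reviews the related literature.

We answer these questions with an idea that Wang, Oh and Rhee (2022) developed for clipped stochastic gradient descent. If a single heavy-tailed shock can move a system only so far, then an escape is caused by the smallest sufficient number of shocks, and each one contributes the same factor to its probability. In our setting the shock is a long action repeat, which we call a *flight*. The environment does the clipping. For example, a constant push can raise the amplitude of an oscillator by at most some amount $b$, however long it lasts. Reaching amplitude $r$ therefore takes $l^*=\lceil r/b\rceil$ flights.

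The table shows the resulting complexity for a fixed $\epsilon$, on a solvable task that the averaged dynamics does not solve.

| Exploration rule | Episodes until the first reward |
|---|---|
| $\epsilon$-greedy | $e^{\Omega(n)}$ |
| zeta durations, $\mu>2$ | $\Theta(n^{(\mu-2)l^*})$ |
| zeta durations, $\mu=2$ | $\Theta((\log n)^{l^*})$ |
| zeta durations, $1<\mu<2$ | $O(1)$ |

The last row relies on restarting the noise exactly when the maneuver begins, and on almost never acting greedily. If either advantage is removed, $\mu=2$ becomes minimax optimal over all duration laws, and every other exponent loses a polynomial factor.

Section 2 states the results and Section 3 works out two examples. All proofs are in Appendices B–E.

**Technical contributions.** 1) We obtain exact asymptotics for the probability of a reward. The analysis of Wang et al. (2022) treats instantaneous shocks with finite mean. Flights take time, bend with the dynamics, and have infinite mean duration at $\mu=2$. We handle them by counting the times at which the empirical action frequencies leave their average.

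2) This count gives a nonasymptotic bound for an arbitrary duration law. Summing it over time scales yields a Kraft-type inequality, which determines the minimax rate up to a constant factor.

## 2 Theoretical results

Throughout, $|\cdot|$ is the Euclidean norm. Constants may depend on the task, including its dimension.

**Assumption 1.** The state space $K\subset\mathbb R^d$ is compact and convex, with projection $\Pi$, and the action set $\mathcal A$ is finite. An episode starts at a fixed $X_0\in K$ and follows
$$X_{t+1}=\Pi(X_t+\zeta_t/n),\qquad 0\le t<n.$$
Given the past and the action $A_t=a$, the law of $\zeta_t$ depends only on $(X_t,a)$. It has mean $f_a(X_t)$, and $|\zeta_t|\le B$. The greedy policy $\pi$ is fixed. The fields $f_a$ and $f_\circ=\sum_a\pi(a\mid\cdot)f_a$ are Lipschitz.

This covers discretized control systems and lattice models with reflecting walls. The policy $\pi$ may be uniform tie-breaking, a default action or a smooth softmax policy. Discontinuous feedback is not covered.

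Fix a continuous function $R:K\to\mathbb R$ and a level $r$. The episode is *rewarded* if $W_n=\max_{t\le n}R(X_t)$ exceeds $r$. Write $p_n=\mathbb P(W_n>r)$.

The $\epsilon z$-greedy rule divides time into i.i.d. *segments* $(V_i,L_i)$, with mode $V_i$ and length $L_i$.

- With probability $1-\epsilon$, the segment is $(\circ,1)$, a single step of $\pi$.
- With probability $\epsilon$, it holds a uniformly random action for an independent duration $D\sim z$.

**Assumption 2.** The parameter $\epsilon\in(0,1]$ is fixed, and $\mathbb P(D\ge k)$ is regularly varying with index $-\alpha$, where $\alpha\ge1$.

The zeta law has $\alpha=\mu-1$. The long-run share of exploratory steps is $\rho=\epsilon\mathbb ED/(1-\epsilon+\epsilon\mathbb ED)$, read as $1$ if $\mathbb ED=\infty$. For a probability vector $u$ on $\mathcal A\cup\{\circ\}$, put $f_u=\sum_vu(v)f_v$. Let $w$ give mass $1-\rho$ to $\circ$ and spread the rest uniformly over $\mathcal A$. Motion along $f_w$ is called *coasting*.

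**Definition 1 (Schedules).** An $l$-flight schedule is an element $\theta=(g_i,a_i,s_i)_{i\le l}$ of $\Theta_l=([0,1]\times\mathcal A\times[0,1])^l$. It coasts for time $g_1$, holds $a_1$ for time $s_1$, coasts for time $g_2$, and so on. It coasts after the last flight, and everything after time $1$ is discarded.

Let $u^\theta(t)$ be $w$ while coasting and the unit vector $e_a$ while holding $a$. The path $x^\theta$ solves
$$\dot x\in f_{u^\theta(t)}(x)-N_K(x),\qquad x(0)=X_0,$$
where $N_K$ is the normal cone. This inclusion has a unique solution, and the solution is $B$-Lipschitz (Brézis, 1973). Define
$$S(\theta)=\max_{t\le1}R(x^\theta(t)),\qquad r_l=\max_{\Theta_l}S,\qquad r_\infty=\sup_lr_l,\qquad l^*=\min\{l:r_l>r\}.$$
Thus $r_l$ is the best level that $l$ flights can reach, and $r_0\le r_1\le\cdots$.

Let $\nu_\alpha$ be the measure on $(0,1]$ with $\nu_\alpha([s,1])=s^{-\alpha}$. On $\Theta_l$, set
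$$Q_l=\big(\mathrm{Leb}\otimes\mathrm{Unif}(\mathcal A)\otimes\nu_\alpha\big)^{\otimes l}.$$

**Assumption 3.** We have $r_0<r<r_\infty$, the level $r$ differs from every $r_l$, and $Q_{l^*}(S=r)=0$.

The last two requirements exclude only countably many levels.

### 2.1 Time to the first reward

Let $\tau_n$ be the index of the first rewarded episode, and define
$$m_n=\mathbb E[L\wedge n],\qquad \lambda_n=\frac{n\,\mathbb P(L\ge n)}{m_n}.$$
An episode contains about $n/m_n$ segments, so $\lambda_n$ measures the chance of a flight comparable to the horizon.

**Theorem 1.** *Under Assumptions 1–3, the constant $q=Q_{l^*}(S>r)$ is positive and finite. As $n\to\infty$:*

*(i) $p_n\sim q\lambda_n^{l^*}$, and $q\lambda_n^{l^*}\tau_n$ converges in distribution to $\mathrm{Exp}(1)$.*

*(ii) Replaying the actions of the first rewarded episode, with fresh transition noise, is rewarded with probability tending to one.*

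For zeta durations, $\lambda_n\asymp n^{2-\mu}$ if $\mu>2$, and $\lambda_n\sim1/\log n$ if $\mu=2$. If the condition $Q_{l^*}(S=r)=0$ is dropped, the proof still gives $p_n\asymp\lambda_n^{l^*}$.

Theorem 1 determines the sample complexity from both sides. By (ii), $\tau_n$ episodes suffice to learn a policy of value $1-o(1)$. Conversely, tabular or linear Q-learning initialized at zero has no temporal-difference error before the first reward. Its greedy policy therefore remains its tie-breaking rule until episode $\tau_n$.

The next result treats the other regimes. The level $r_\infty$ does not depend on $\pi$ or $\rho$ (Lemma C.1).

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $D\equiv1$ and $r>r_0$, then $p_n\le e^{-\Omega(n)}$.*

*(ii) If $r>r_\infty$, then every history-dependent policy is rewarded with probability at most $e^{-\Omega(n)}$.*

*(iii) If $r<r_\infty$, $\epsilon>0$ is fixed, and the tail of $D$ is regularly varying with index $-\alpha\in(-1,0)$, then $\liminf_np_n>0$.*

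By (ii), apart from the boundary case $r=r_\infty$, the number $l^*$ is finite on every task that any policy can solve.

### 2.2 Optimality of the inverse-square law

A default exploration rule must serve many time scales, and a maneuver may have to begin deep inside a long run. We model this by starting the segment process in its stationary regime. For $\mathbb EL<\infty$, the i.i.d. segments are then preceded by an independent residual segment with
$$\mathbb P(V_0=v,\ L_0=k)=\mathbb P(V=v,\ L\ge k)/\mathbb EL.\tag{1}$$
Let $p_n^{\rm st}$ be the resulting probability of a reward. The worst-case cost over a range of scales is
$$\mathrm{Cost}_N=\max_{\sqrt N\le n\le N}1/p_n^{\rm st}.$$
In this subsection $\pi$ is uniform, as it is for the learner above with random tie-breaking. The coasting field and the levels $r_l$ are then the same for all $(\epsilon,z)$.

**Theorem 3.** *Let Assumption 1 hold, and suppose $r_{l-1}<r<r_l$ with $l\ge2$. There are constants $c,C>0$, depending only on the task, such that the following hold for large $N$.*

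*(i) Every $\epsilon$ and every duration law with finite mean satisfy*
$$\sum_{j\ge0}\big(p^{\rm st}_{2^j}\big)^{1/l}\le C,\qquad\text{and hence}\qquad\mathrm{Cost}_N\ge c(\log N)^l.$$

*(ii) Zeta durations with $\mu=2$, capped at $N$, and $\epsilon=1/\log N$ give $\mathrm{Cost}_N\le C(\log N)^l$.*

*(iii) Zeta durations with a fixed $\mu\ne2$, capped at $N$, give $\mathrm{Cost}_N\ge N^{\Omega(1)}$ for every choice of $\epsilon$.*

Equation (1) implies $p_n\le\mathbb EL\cdot p_n^{\rm st}$. A rule that acts greedily at least half of the time has $\mathbb EL\le2$. Within that class the theorem therefore also holds for freshly started episodes, since (ii) is proved for those first.

The power $l$ is the price of drawing durations independently. Consider instead the *shared-scale rule*: draw $j$ uniformly from $\{0,\dots,\lfloor\log_2N\rfloor\}$ once per episode, start with a uniform action, and redraw the action at each step with probability $2^{-j}$.

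**Theorem 4.** *Let Assumption 1 hold and $r<r_\infty$. The shared-scale rule has $\mathrm{Cost}_N=O(\log N)$. Suppose also that the paths driven by constant mixtures of actions all stay below some level $r'<r$. Then every stationary action sequence that is independent of the environment has $\mathrm{Cost}_N=\Omega(\log N)$.*

### 2.3 Gridworlds with many turns

So far the number of flights has been fixed. When it grows with the task, action repeats can do exponential harm.

A *gridworld* is a finite connected set of cells in $\mathbb Z^2$ with the four compass actions. A move into a missing cell leaves the agent in place. We again take $\pi$ uniform.

**Theorem 5.** *For every $k\ge1$ there is a gridworld with $3k+1$ cells, a start and a goal, with the following properties.*

*(i) $\epsilon$-greedy reaches the goal in $O(k^2)$ expected steps.*

*(ii) For every $\epsilon\in(0,1)$ and every duration law, $\epsilon z$-greedy reaches the goal within $t$ steps with probability at most $t\,\big(1+\epsilon\,\mathbb P(D\ge2)\big)^{-(k-1)}$.*

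## 3 Two examples

In both examples $\pi$ is uniform and $X_0=0$.

**Swimming upstream.** Take $K=[0,1]$, $R(x)=x$ and $\zeta_t\in\{-1,0,1\}$, so the task is a tabular chain. The action "left" has drift $-1$, and "right" has drift $\beta\in(0,1)$. Coasting stays at $0$.

For $0<r<\beta$, a single flight succeeds exactly when it goes right with $s_1>r/\beta$ and $g_1<1-r/\beta$. Hence $l^*=1$ and $q=\frac12(1-r/\beta)(\beta/r)^\alpha$. With $\mu=2$,
$$\mathbb E\tau_n\sim\frac{2r}{\beta-r}\log n.$$

**Pumping a swing.** Take $f_a(x)=\omega(x_2,\,-x_1+ab/2)$ for $a=\pm1$, with $R(x)=|x|$. Let $K$ be the disc of radius $\omega b$, whose boundary no schedule reaches.

Coasting preserves $|x|$. A flight rotates the state about $(\pm b/2,0)$, so it raises $|x|$ by at most $b$. Alternating half-turns attain this bound, which gives $r_l=lb$ for $l\le\omega/\pi$. If $r/b$ is not an integer and $\omega\ge\pi\lceil r/b\rceil$, then with $\mu=2$,
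$$\mathbb E\tau_n\asymp(\log n)^{\lceil r/b\rceil}.$$
Constant mixtures reach amplitude at most $b$, so both parts of Theorem 4 apply when $r>b$.

## References

- A. S. Bedi, A. Parayil, J. Zhang, M. Wang and A. Koppel. On the sample complexity and metastability of heavy-tailed policy search in continuous control. arXiv:2106.08414, 2021.
- N. Bingham, C. Goldie and J. Teugels. *Regular Variation*. Cambridge University Press, 1987.
- H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- W. Dabney, G. Ostrovski and A. Barreto. Temporally-extended $\epsilon$-greedy exploration. ICLR, 2021.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. ICML, 2022.
- M. Dietzfelbinger, J. Rowe, I. Wegener and P. Woelfel. Tight bounds for blind search on the integers and the reals. *Combinatorics, Probability and Computing*, 2010.
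- P. Galajda, J. Keymer, P. Chaikin and R. Austin. A wall of funnels concentrates swimming bacteria. *Journal of Bacteriology*, 2007.
- B. Guinard and A. Korman. Intermittent inverse-square Lévy walks are optimal for finding targets of all sizes. *Science Advances*, 2021.
- J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 1974.
- Y. Liu and E. Brunskill. When simple exploration is sample efficient. arXiv:1805.09045, 2018.
- C.-H. Rhee, J. Blanchet and B. Zwart. Sample path large deviations for Lévy processes and random walks with regularly varying increments. *Annals of Probability*, 2019.
- C. Tallec, L. Blier and Y. Ollivier. Making deep Q-learning methods robust to time discretization. ICML, 2019.
- G. Viswanathan et al. Optimizing the success of random searches. *Nature*, 1999.
- X. Wang, S. Oh and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. ICLR, 2022.
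- X. Wang and C.-H. Rhee. First-exit time analysis for truncated heavy-tailed dynamical systems. arXiv:2602.07968, 2026.
- J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.
- B. Zwart, S. Borst and M. Mandjes. Exact asymptotics for fluid queues fed by multiple heavy-tailed on-off flows. *Annals of Applied Probability*, 2004.

## Appendix A. Existing analyses of random exploration and heavy tails

**Random exploration.** The closest work is Dabney et al. (2021), who also observed that obstacles can make action repeats wasteful. Liu and Brunskill (2018) and Dann et al. (2022) bound the cost of simple exploration through covering times and the myopic exploration gap. Bedi et al. (2021) study heavy-tailed policies through exit times in parameter space. To our knowledge, no earlier work gives matching bounds for $\epsilon z$-greedy or optimizes over its duration law.

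**Counting large shocks.** The principle behind $l^*$, and the form of the constant $q$, come from Wang et al. (2022). That work builds on Rhee et al. (2019) and is extended by Wang and Rhee (2026). Long activity periods play a similar role in fluid queues (Zwart et al., 2004). The splitting argument in Lemma B.2 is that of Hoffmann-Jørgensen (1974). Lemma C.1 is a form of the chattering lemma (Warga, 1972).

**Search at an unknown scale.** Viswanathan et al. (1999) proposed the inverse-square law for foraging. Guinard and Korman (2021) proved it near-optimal for planar targets of unknown size. Spreading effort evenly over dyadic scales is a familiar device (Dietzfelbinger et al., 2010). These works concern free search, where no sequence of coordinated flights is needed. The mechanism behind Theorem 5, that asymmetric walls give a persistent walker a drift, is known in physics (Galajda et al., 2007).

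## Appendix B. Proof of Theorem 1

Write $\hat L=L\wedge n$, and define
$$v_n=\frac{\mathbb E\hat L^2}{nm_n}\in[1/n,1],\qquad w_n=\frac{\mathbb E[\hat Le_V]}{m_n},\qquad Y_i=\hat L_i(e_{V_i}-w_n).$$
The $Y_i$ are i.i.d. and centered, with $|Y_i|\le\sqrt2\,\hat L_i$. Let $\sigma=\min\{k:L_1+\dots+L_k\ge n\}$ be the number of segments in the episode.

Fix $\gamma\in(0,1]$ and set $\kappa_0=0$. The *alarms* are the indices
$$\kappa_{j+1}=\min\big\{k>\kappa_j:\ L_k\ge\gamma n\ \text{ or }\ |Y_{\kappa_j+1}+\dots+Y_k|\ge\gamma n\big\}.$$
Let $M_\gamma$ count the alarms in $\{1,\dots,\sigma\}$. The *alarm schedule* $\hat\theta\in\Theta_{M_\gamma}$ takes the alarm segments as its flights, with time divided by $n$ and lengths capped at $1$, and coasts elsewhere. An alarm on a greedy step is treated as coasting, with a flight of length zero.

We need two lemmas, which are proved in Section B.1. The first says that the alarms determine the outcome of the episode. The second says that each alarm costs the same factor.

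**Lemma B.1.** *The function $S$ is continuous on each $\Theta_j$. Given $\delta>0$, $j\ge0$ and a sufficiently small $\gamma>0$, there are $c,n_0>0$, not depending on $(\epsilon,z)$, with the following property. Suppose $n\ge n_0$, and either $|w_n-w|\le\gamma$ or $\pi$ is uniform. Then, outside an event of probability at most $2de^{-cn}$,*
$$M_\gamma\le j\quad\Longrightarrow\quad|W_n-S(\hat\theta)|\le\delta.$$

**Lemma B.2.** *Let $a_n(\gamma)=\mathbb P(M_\gamma\ge1)$. For every $(\epsilon,z)$,*
$$\mathbb E\sigma\le\frac{2n}{m_n},\qquad a_n(\gamma)\le\frac{6v_n}{\gamma^2},\qquad\mathbb P(M_\gamma\ge j)\le a_n(\gamma)^j.$$
*Moreover, for every integer $k\ge1$ and $\gamma'=\gamma/(3k)$,*
$$a_n(\gamma)\le\frac{2n}{m_n}\mathbb P(L\ge\gamma'n)+a_n(\gamma')^k.\tag{2}$$

The main estimate lets $(\epsilon,z)$ vary with $n$, because Theorem 3 needs this.

**Proposition B.3.** *Suppose that, along a sequence with $n\to\infty$:*

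- *(a) $\mathbb P(L\ge sn)/\mathbb P(L\ge n)\to s^{-\alpha}$ for all $s\in(0,1]$;*
- *(b) $\lambda_n\to0$, and $v_n^k=O(\lambda_n)$ for some integer $k\ge1$;*
- *(c) $w_n\to w$, or $\pi$ is uniform.*

*If $r_{l-1}<r<r_l$, then*
$$0<Q_l(S>r)\le\liminf\frac{p_n}{\lambda_n^l}\le\limsup\frac{p_n}{\lambda_n^l}\le Q_l(S\ge r)<\infty.$$

*Proof.* **Step 1: useful flights are long.** Put $\eta=(r-r_{l-1})/2$. Consider a schedule in $\Theta_l$ that has a flight of length zero, or a flight starting at or after time $1$. Its path is that of a schedule in $\Theta_{l-1}$, so its score is at most $r-2\eta$.

By uniform continuity of $S$, there is therefore $s_0\in(0,1)$ such that every $\theta$ with $S(\theta)\ge r-\eta$ has all its flights longer than $s_0$ and starting before time $1$. Hence $Q_l(S\ge r-\eta)<\infty$. The set $\{S>r\}$ is nonempty and open, and $Q_l$ has full support, so $Q_l(S>r)>0$.

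**Step 2: counting tuples of long segments.** Call a segment *long* if $L\ge s_0n$. A tuple $i_1<\dots<i_l$ of long segments, with all gaps shorter than $n$, defines a schedule. For Borel $E\subset\{S\ge r-\eta\}$, let $Z(E)$ count the tuples whose schedule lies in $E$. By Step 1, these tuples lie among the first $\sigma$ segments, of which at most $1/s_0+1$ are long. So $Z(E)$ is bounded by a constant.

Sum over the number of segments in each gap. Disjoint groups of segments are independent, so
$$\mathbb EZ(E)=(H_n\otimes G_n)^{\otimes l}(E).$$
Here $H_n$ is the renewal measure of $L/n$ restricted to $[0,1)$, and $G_n$ is the law of $(V,\hat L/n)$ restricted to long segments.

By (a), $G_n/\mathbb P(L\ge n)$ converges weakly to $\mathrm{Unif}(\mathcal A)\otimes\nu_\alpha$ on $\mathcal A\times[s_0,1]$.

For $x\in(0,1]$, let $\sigma_x=\min\{i:L_1+\dots+L_i\ge xn\}$, so that $H_n([0,x))=\mathbb E\sigma_x$. Wald's identity gives
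$$xn\le m_n\mathbb E\sigma_x\le xn+\mathbb E\hat L_{\sigma_x},\qquad(\mathbb E\hat L_{\sigma_x})^2\le\mathbb E\sum_{i\le\sigma}\hat L_i^2\le2n^2v_n.$$
Since $v_n\to0$ by (b), $(m_n/n)H_n$ converges weakly to Lebesgue measure. Consequently $\lambda_n^{-l}(H_n\otimes G_n)^{\otimes l}$ converges weakly to $Q_l$ on the compact set where all $s_i\ge s_0$.

**Step 3: comparison with the reward.** Fix $\delta\in(0,\eta)$, and take $\gamma\le s_0$ as in Lemma B.1 with $j=l$. By (2), (a) and (b), $a_n(\gamma)=O(\lambda_n)$. Hence $\mathbb P(M_\gamma>l)=O(\lambda_n^{l+1})$. Also $n^{-k}\le v_n^k=O(\lambda_n)$, so $e^{-cn}=o(\lambda_n^l)$.

Outside an event of probability $o(\lambda_n^l)$, we thus have $M_\gamma\le l$ and $|W_n-S(\hat\theta)|\le\delta$. When these hold,
$$Z(S>r+\delta)\le\mathbf 1\{W_n>r\}\le Z(S\ge r-\delta).$$
For the left inequality, every long segment is an alarm. A counted tuple must therefore be the whole list of alarms, so it is unique and its schedule is $\hat\theta$. For the right inequality, $W_n>r$ gives $S(\hat\theta)>r-\delta$. Then $\hat\theta$ has exactly $l$ flights, and all are long by Step 1.

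Take expectations, apply the portmanteau theorem, and let $\delta\downarrow0$. ∎

**Proof of Theorem 1.** Conditions (a) and (c) follow from Assumption 2. We check (b) in two cases.

If $\alpha=1$, Karamata's theorem (Bingham et al., 1987) gives $n\mathbb P(L\ge n)=o(m_n)$ and $\mathbb E\hat L^2\sim2n^2\mathbb P(L\ge n)$. So $\lambda_n\to0$ and $v_n\sim2\lambda_n$.

If $\alpha>1$, then $\lambda_n$ is regularly varying with index $1-\alpha$. For $1<\beta<\min(\alpha,2)$ we have $v_n\le n^{1-\beta}\mathbb EL^\beta$, so (b) holds for large $k$.

Proposition B.3 and Assumption 3 now give $p_n\sim q\lambda_n^{l^*}$. Since $\tau_n$ is geometric with parameter $p_n\to0$, part (i) follows.

For (ii), run an episode and replay its actions, obtaining a score $W_n'$. Fix a small $\delta>0$. By Lemma B.4 and (3) below, each of $W_n$ and $W_n'$ is within $\delta/2$ of the noiseless score of those actions, except with probability $2de^{-cn}$. Therefore
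$$\mathbb P(W_n'>r\mid W_n>r)\ge\frac{\mathbb P(W_n>r+\delta)-4de^{-cn}}{p_n}.$$
By Proposition B.3, the lower limit is at least $Q_{l^*}(S>r+\delta)/q$. This tends to one as $\delta\downarrow0$. ∎

### B.1 Proofs of Lemmas B.1 and B.2

A *control sequence* $u=(u_t)_{t<n}$ consists of probability vectors on $\mathcal A\cup\{\circ\}$. Its noiseless path is $y_{t+1}=\Pi(y_t+f_{u_t}(y_t)/n)$ with $y_0=X_0$, and its score is $S_n(u)=\max_tR(y_t)$. For any sequence of vectors $\xi$, put
$$\|\xi\|=\frac1n\max_{t\le n}\Big|\sum_{s<t}\xi_s\Big|.$$
If $\xi$ is a martingale difference sequence with $|\xi_t|\le2B$, the maximal Azuma inequality in each coordinate gives
$$\mathbb P(\|\xi\|>\gamma)\le2d\exp\big(-\gamma^2n/(8dB^2)\big).\tag{3}$$

**Lemma B.4.** *For every $\delta>0$ there is $\gamma_0>0$ such that the following holds for large $n$. Let $x_0=X_0$ and $x_{t+1}=\Pi\big(x_t+(f_{u_t}(x_t)+\xi_t)/n\big)$, with $|\xi_t|\le2B$. If $\|\xi\|\le\gamma_0$ and $\|u-u'\|\le\gamma_0$, then $|\max_tR(x_t)-S_n(u')|\le\delta$.*

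*Proof.* Put $h_t=\xi_t+\sum_v(u_t(v)-u_t'(v))f_v(x_t)$. Each sequence $f_v(x_t)$ is bounded and has increments $O(1/n)$. Summation by parts gives $\|h\|\le C\gamma_0$.

Let $y$ be the noiseless path of $u'$, and let $\Delta_t=x_t-y_t$. Projection is nonexpansive, so
$$|\Delta_{t+1}|^2\le(1+C/n)|\Delta_t|^2+\frac2n\langle\Delta_t,h_t\rangle+C/n^2.$$
The sequence $\Delta_t$ is also bounded with increments $O(1/n)$. A second summation by parts gives $|\sum_{s<t}\langle\Delta_s,h_s\rangle|\le C\gamma_0n$. By Grönwall's inequality, $\max_t|\Delta_t|^2\le C(\gamma_0+1/n)$. The claim follows because $R$ is uniformly continuous. ∎

**Lemma B.5.** *Let $u^{\theta,n}_t=u^\theta(t/n)$. Then $S_n(u^{\theta,n})\to S(\theta)$ uniformly on $\Theta_j$. The same holds uniformly over constant controls.*

*Proof.* Interpolate the noiseless path linearly on $[0,1]$. During step $t$, its derivative is $f_{u_t}(y_t)-h_t$, where $h_t\in N_K(y_{t+1})$ and $|h_t|\le B$. Likewise $\dot x=f_u(x)-h$, where $h\in N_K(x)$ and $|h|\le2B$.

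Monotonicity of the normal cone gives $\langle h_t-h,\,y_{t+1}-x\rangle\ge0$. So the derivative of $|y-x|^2$ is at most $C|y-x|^2+C/n$, except during the at most $2j$ steps that contain a switch. During those steps it is bounded. Grönwall's inequality gives $\sup|y-x|^2\le C_j/n$. ∎

**Proof of Lemma B.1.** Changing the real parameters of $\theta$ by at most $h$ changes at most $C_j(hn+1)$ entries of $u^{\theta,n}$. Lemmas B.4 and B.5 then show that $S$ is continuous.

Let $U_t$ be the mode at step $t$. Given all the segments, $\xi_t=\zeta_t-f_{U_t}(X_t)$ is a martingale difference sequence, so (3) applies.

Suppose $M_\gamma\le j$. The partial sums of $e_{U_t}-u_t^{\hat\theta,n}$ have four sources.

- There are at most $j+1$ stretches of complete segments without an alarm. In each, the $Y_i$ sum to less than $\gamma n$ in norm.
- One unfinished segment without an alarm contributes at most $\sqrt2\gamma n$.
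- Alarms on greedy steps contribute at most $\sqrt2j$.
- Replacing $w_n$ by $w$ contributes at most $\gamma n$. If $\pi$ is uniform, then $f_{w_n}=f_w$, so we may coast with $w_n$ and omit this term.

For large $n$ this gives $\|e_U-u^{\hat\theta,n}\|\le(j+5)\gamma$. Take $\gamma_0$ from Lemma B.4 for accuracy $\delta/2$, and require $(j+7)\gamma\le\gamma_0$. The extra slack is used in Appendix D. Lemmas B.4 and B.5 complete the proof. ∎

**Proof of Lemma B.2.** Wald's identity gives $m_n\mathbb E\sigma=\mathbb E\sum_{i\le\sigma}\hat L_i\le2n$. The event $\{\sigma\ge i\}$ is independent of segment $i$, so
$$\mathbb P\Big(\max_{i\le\sigma}L_i\ge\gamma n\Big)\le\frac{2n}{m_n}\mathbb P(L\ge\gamma n)\le\frac{2v_n}{\gamma^2}.$$
Doob's inequality for the stopped sums gives
$$\mathbb P\Big(\max_{k\le\sigma}\Big|\sum_{i\le k}Y_i\Big|\ge\gamma n\Big)\le\frac{\mathbb E\sigma\,\mathbb E|Y_1|^2}{\gamma^2n^2}\le\frac{4v_n}{\gamma^2}.$$
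Together these bound $a_n(\gamma)$.

The segments after an alarm form a fresh i.i.d. sequence, and fewer than $n$ steps remain. So the conditional probability of another alarm is at most $a_n(\gamma)$. This proves the bound on $\mathbb P(M_\gamma\ge j)$.

Finally, suppose that all of the first $\sigma$ segments are shorter than $\gamma'n$ and that $M_{\gamma'}<k$. From one $\gamma'$-alarm to the next, the sum of the $Y_i$ moves by less than $(1+\sqrt2)\gamma'n$. All partial sums are then below $3k\gamma'n=\gamma n$ in norm, so $M_\gamma=0$. This proves (2). ∎

## Appendix C. Proof of Theorem 2

Call a schedule *gap-free* if its flights fill $[0,1]$ without coasting.

**Lemma C.1.** *For every $\delta>0$ there is $j$ such that, for large $n$, every control sequence $u$ has a gap-free $\theta\in\Theta_j$ with $|S_n(u)-S(\theta)|\le\delta$. In particular, $r_\infty$ is the supremum of $S$ over gap-free schedules.*

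*Proof.* Redistribute the weight $u_t(\circ)$ according to $\pi(\cdot\mid y_t)$. This leaves the noiseless path unchanged.

View the result as a step function on $[0,1]$, and cut $[0,1]$ into $k$ equal blocks. In each block, hold each action for a time equal to the integral of its weight there. This gives a gap-free schedule with $j=k|\mathcal A|$ flights and $\|u-u^{\theta,n}\|\le\sqrt2/k+Cj/n$. Take $k$ large and apply Lemmas B.4 and B.5.

For the last claim, apply this to $u=u^{\theta',n}$ for an arbitrary schedule $\theta'$. ∎

Together with Lemma B.4 and (3), this has the following consequence.

> **(F)** If $r<r_\infty$, there are a gap-free schedule $\theta$ with positive flight lengths and a number $h>0$ with this property. For large $n$, any mode sequence that differs from $u^{\theta,n}$ on at most $hn$ steps is rewarded with conditional probability at least $1/2$.

**Proof of Theorem 2.** (i) When $D\equiv1$, the sequence $\zeta_t-f_w(X_t)$ is a martingale difference sequence. Apply (3), Lemma B.4 with $u=u'\equiv w$, and Lemma B.5.

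(ii) Under any policy, $\zeta_t-f_{A_t}(X_t)$ is a martingale difference sequence. Except with exponentially small probability,
$$W_n\le S_n\big((e_{A_t})_t\big)+\delta\le r_\infty+2\delta.$$
Take $2\delta<r-r_\infty$.

(iii) Let $\theta$ from (F) have flights $(a_i,s_i)_{i\le j}$, and put $h'=h/(4j^2)$. Choose $s'\in(0,\min_is_i)$, and mark the segments of length at least $s'n$.

The total unmarked length before each marked segment has mean $\mathbb E[L;L<s'n]/\mathbb P(L\ge s'n)$. By Karamata's theorem this is at most $C_\alpha s'n$ for large $n$. For small $s'$, each such gap is therefore at most $h'n$ with probability at least $1/2$.

The gaps and the marked segments are mutually independent. The $i$-th marked segment has action $a_i$ and length in $[s_in,(s_i+h')n]$ with probability tending to
$$|\mathcal A|^{-1}(s')^\alpha\big(s_i^{-\alpha}-(s_i+h')^{-\alpha}\big)>0.$$
If these $2j$ events all occur, the modes differ from $u^{\theta,n}$ on at most $hn$ steps. Now apply (F). ∎

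## Appendix D. Proofs for Section 2.2

**Proof of Theorem 3.** Write $m=\mathbb EL$. Apply Lemma B.1 with $j=l-1$ and $\delta=(r-r_{l-1})/2$. Count the residual segment as an alarm if $L_0\ge\gamma n$. Otherwise it adds at most $\sqrt2\gamma$ to the estimate in the proof of that lemma, which the slack absorbs.

Outside an event of probability $2de^{-cn}$, a reward thus requires at least $l$ alarms. This is impossible if $L_0\ge n$, because $l\ge2$. By (1),
$$\mathbb P(L_0<\gamma n)\le\frac{m_n}m,\qquad\mathbb P(\gamma n\le L_0<n)\le\frac{n\,\mathbb P(L\ge\gamma n)}m\le\frac{m_n}m\cdot\frac{v_n}{\gamma^2}.$$
The first case needs $l$ further alarms, and the second needs $l-1$. Lemma B.2 gives, for $n\ge n_0$ and uniformly in $(\epsilon,z)$,
$$p_n^{\rm st}\le C\,\frac{m_n}m\,v_n^l+2de^{-cn}.\tag{4}$$

(i) With $m_0=0$ we have $m_k-m_{k-1}=\mathbb P(L\ge k)$. Hence $\mathbb E\hat L^2\le2\sum_{k\le n}k(m_k-m_{k-1})$. Since $m_k\le m_n$ for $k\le n$,
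$$\Big(\frac{m_n}m\Big)^{1/l}v_n\le2m^{-1/l}\sum_{k\le n}\frac kn\,(m_k-m_{k-1})\,m_k^{1/l-1}.$$
For each $k$, the sum of $k/n$ over powers of two $n\ge k$ is at most $2$. Summing the display over powers of two therefore gives at most
$$4m^{-1/l}\sum_{k\ge1}(m_k-m_{k-1})m_k^{1/l-1}\le4m^{-1/l}\int_0^mx^{1/l-1}\,dx=4l.$$
Take $l$-th roots in (4) and sum. The exponential terms and the scales below $n_0$ contribute a constant, which proves the first inequality.

The interval $[\sqrt N,N]$ contains at least $\frac12\log_2N-1$ powers of two. One of them has $(p_n^{\rm st})^{1/l}=O(1/\log N)$, which proves the second.

(ii) For this rule, $m\to1+6/\pi^2<2$. Along any sequence with $\sqrt N\le n\le N$, condition (a) of Proposition B.3 holds with $\alpha=1$. Moreover,
$$\lambda_n\asymp1/\log N,\qquad v_n\le1/n+C\epsilon=O(1/\log N).$$
So (b) and (c) hold too. Apply the proposition to the worst $n$ for each $N$. This gives $p_n^{\rm st}\ge p_n/m\ge c(\log N)^{-l}$ throughout the range.

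(iii) Let $D'$ have the uncapped zeta law. Since $v_n\le1$, the first term of (4) is at most $C\,\mathbb E\hat L^2/(nm)$.

If $\mu>2$, take $n=N$. Then $\mathbb E\hat L^2/(nm)\le\mathbb E(D'\wedge N)^2/N\le N^{-\Omega(1)}$.

If $\mu<2$, take $n=\lceil\sqrt N\rceil$. Using $m\ge\max\{1,\ \epsilon\,\mathbb E(D'\wedge N)\}$,
$$\frac{\mathbb E\hat L^2}{nm}\le\frac1n+\frac{\mathbb E(D'\wedge n)^2}{n\,\mathbb E(D'\wedge N)}\le\frac1n+C_\mu\Big(\frac nN\Big)^{2-\mu}\le N^{-\Omega(1)}.\qquad∎$$

**Proof of Theorem 4.** For the upper bound, the drawn scale satisfies $2^j\le n<2^{j+1}$ with probability at least $1/(1+\log_2N)$. The redraw probability then lies in $[1/n,2/n)$.

Take $\theta$ from (F). Place disjoint windows at its switching times, each of length proportional to $n$ and with total length at most $hn$. With probability bounded away from zero, there is exactly one redraw in each window, there is none elsewhere, and all drawn actions are those of $\theta$. By (F), the reward probability is $\Omega(1/\log N)$.

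For the lower bound, take $\gamma_0$ from Lemma B.4 for accuracy $(r-r')/2$. Fix $k$ with $\sqrt2\,2^{-k}\le\gamma_0/2$. For $n=2^{j+k}$, let $F_1,\dots,F_{2^k}$ be the empirical action frequencies in consecutive blocks of $2^j$ steps. Let $F$ be their average, and put $T=2^{-k}\sum_i|F_i-F|^2$. Then
$$\|e_A-F\|\le\sqrt T+\gamma_0/2.$$
By Lemmas B.4 and B.5, for large $n$ a reward forces $T\ge\gamma_0^2/4$, outside an event of probability $2de^{-cn}$.

Let $b_j\in[0,1]$ be the expected squared norm of the action frequencies in a block of $2^j$ steps. Stationarity gives $\mathbb ET=b_j-b_{j+k}$. These nonnegative numbers telescope to a sum of at most $k$. By Markov's inequality, the reward probabilities at powers of two have a sum bounded by a constant that depends only on the task. Hence one of them in $[\sqrt N,N]$ is $O(1/\log N)$. ∎

## Appendix E. Proof of Theorem 5

Let $h_i=(1,0)$ for odd $i$ and $h_i=(0,1)$ for even $i$. Set $x_0=(0,0)$ and $x_i=x_{i-1}+2h_i$. The gridworld is the union of the corridors
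$$C_i=\{x_{i-1}-h_i,\ x_{i-1},\ x_{i-1}+h_i,\ x_i\},\qquad1\le i\le k.$$
The start is $x_k$ and the goal is $g=(-1,0)$.

There are $3k+1$ cells. The maximal horizontal and vertical runs of cells are these corridors and single cells, and the adjacency graph is a tree. For $1\le i<k$, the cell $x_i$ is an end of $C_i$ and an interior cell of $C_{i+1}$.

(i) The $\epsilon$-greedy agent performs a reversible walk with unit edge conductances and total weight $4(3k+1)$, counting blocked moves as loops. The resistance from $x_k$ to $g$ is $2k+1$. The commute time identity bounds the expected hitting time by $4(3k+1)(2k+1)$.

(ii) Put $q_1=\mathbb P(L=1)>0$ and $q_2=\mathbb P(L=2)$, and define
$$\chi=\frac{2-q_1}{q_1+q_2}\ge2-q_1=1+\epsilon\,\mathbb P(D\ge2).$$
Consider one segment along a four-cell corridor, in a uniformly random direction. The weights $(\chi,1,1,\chi)$ are invariant under this move. Indeed, an interior cell receives mass
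$$\tfrac12(\chi q_1+q_1+\chi q_2)=1,$$
and symmetry and conservation of mass then settle the two ends.

Give the ends of $C_i$ weight $\chi^i$ and its interior cells weight $\chi^{i-1}$. These assignments agree at shared cells. The resulting measure is invariant under horizontal segments and under vertical segments. It is therefore invariant for the chain $P$ of positions at the ends of segments.

The start has weight $\chi^k$ and the goal has weight $\chi$. Invariance gives
$$\chi^kP^j(x_k,g)\le\chi\qquad\text{for every }j.$$
The goal is a dead end, so a segment that enters it also finishes there. At most $t$ segments begin during $t$ steps. A union bound shows that the goal is reached within $t$ steps with probability at most $t\chi^{-(k-1)}$. ∎
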